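# Can Standardization Be Beaten Without Knowing the Alternative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standardizing heteroscedastic data loses power against any given distribution of effects. We ask whether the standard errors can be used to gain power against all such distributions at once. For a single cutoff the answer is usually no. If the standard error $\sigma$ is nondegenerate and $\mathbb E\sigma^{-2}<\infty$, thresholding the usual $p$-value is admissible exactly when the cutoff is at most $2\Phi(-1)\approx0.317$. Without the moment condition we give an integral test, which is necessary and sufficient for regularly varying densities. It involves Breiman's exponent for square-root boundaries. For two cutoffs the answer is yes, because their exponents differ. Consequently, for any $m\ge2$ hypotheses and any bound below one on the non-null proportion, a fixed modification of the $p$-values gives the Benjamini–Hochberg procedure exactly the same false discovery rate and strictly higher power against every effect distribution. The modification must depend on both $m$ and the bound.

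## 1 Introduction

Large-scale studies usually report an estimate $X_i$ and a standard error $\sigma_i$ for each of many units. Most analyses keep only $Z_i=X_i/\sigma_i$ or $P_i=2\Phi(-|Z_i|)$. They then apply either a fixed cutoff or the BH procedure of Benjamini and Hochberg (1995), which controls the false discovery rate (FDR).

Fu, Gang, James and Sun (2022) showed that this reduction loses power even when the effects are independent of the standard errors. Their oracle rule ranks the units by the posterior null probability given $(X_i,\sigma_i)$. Their HART procedure attains the oracle's power as the number $m$ of hypotheses grows. The oracle, however, is tuned to one effect distribution.

This article asks whether standardization is wasteful in a stronger sense. *Is there a way of using $\sigma_i$ that does better whatever the effects are?* If so, the usual $p$-value could be replaced before anything is learned about the alternative.

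Three lines of earlier work are close to this question.

- Optimal $p$-value weights are available when the alternative is known, guessed or estimated (Wasserman and Roeder, 2006; Roquain and van de Wiel, 2009; Dobriban et al., 2015; Durand, 2019). Their optimality holds for a specified alternative or asymptotically.
- For a single test with random precision, a constant conditional level can be beaten at a specified alternative. This is Cox's (1958) example of two measuring instruments; see also Lehmann and Scholz (1992) and Schervish, Seidenfeld and Kadane (2002). We know of no admissibility criterion for the full composite alternative.
- BH and its adaptive versions have uniform improvements (Solari and Goeman, 2017; Goeman, 2026; Ignatiadis, Wang and Ramdas, 2026). These enlarge the rejection set by using slack in the FDR bound. Our improvement leaves the attained FDR unchanged and draws its gain from $\sigma_i$.

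There are three findings. First, a standardized rule with one conventional cutoff is never optimal, yet it cannot be uniformly improved, even by pooling all the units. Second, this protection has sharp limits in the cutoff and in the lower tail of $\sigma$. Third, the protection does not survive combining cutoffs, so standardization is inadmissible as an input to BH for every $m\ge2$.

Section 2 formulates the problem. Section 3 treats one cutoff, Section 4 treats BH, and Section 5 discusses related ideas and open issues. All proofs are in the Appendix.

## 2 Problem Formulation and the Issue of Uniform Improvement

### 2.1 Problem formulation

We use the model of Fu et al. (2022). The $m$ units are independent and identically distributed, with $\theta_i\sim\text{Bernoulli}(\pi)$. If $\theta_i=0$ then $\mu_i=0$. Otherwise $\mu_i\sim g$, where $g$ is any probability distribution on $\mathbb R\setminus\{0\}$. Independently, $\sigma_i\sim G$ on $(0,\infty)$. We observe $\sigma_i$ and
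$$X_i\mid\mu_i,\sigma_i\sim N(\mu_i,\sigma_i^2).$$
The law $G$ is known, while $\pi$ and $g$ are not. All error rates and powers average over the $\sigma_i$. Write ETP and EFP for the expected numbers of true and false positives.

Let $\mathbb P_\mu$ be the law of one pair $(Z,\sigma)$ with effect $\mu$. A *test* is a measurable function $\delta(Z,\sigma)\in[0,1]$, with power function $\beta_\delta(\mu)=\mathbb E_\mu\delta$. The standardized test is $\delta^t=\mathbb I(|Z|>t)$, with power function $\beta_t$ and size $2\Phi(-t)$.

A test $\delta$ *weakly dominates* $\delta^\circ$ if
$$\beta_\delta(0)\le\beta_{\delta^\circ}(0)\quad\text{and}\quad\beta_\delta(\mu)\ge\beta_{\delta^\circ}(\mu)\ \text{ for all }\mu\ne0.$$
We call $\delta^\circ$ *unimprovable* if this forces $\delta=\delta^\circ$ almost surely. We call it *uniformly improvable* if some test of the same size has strictly larger power at every $\mu\ne0$. These properties imply admissibility and inadmissibility, respectively.

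Each of the following conditions is assumed only where stated.

**(C1)** The support of $G$ has an accumulation point $\sigma_*>0$ with $\mathbb P(\sigma>\sigma_*)>0$.

**(C2)** $\mathbb E\sigma^{-2}<\infty$.

Condition (C1) holds whenever $G$ is not purely atomic. Both hold in the illustrative example of Fu et al., where $G=U[0.5,4]$.

### 2.2 Reallocating the level: an illustrative calculation

The marginal likelihood ratio of $Z$ is convex, so the $z$-value oracle of Sun and Cai (2007) rejects outside an interval. For such a rule, the loss found by Fu et al. is always strict.

**Proposition 1.** *Assume (C1). No test $\mathbb I\{Z\notin(l,r)\}$ of size in $(0,1)$ is most powerful at its size against any $g$.*

It is therefore tempting to expect inadmissibility. To see the difficulty, replace the $p$-value cutoff $u=2\Phi(-t)$ by $u+\varepsilon a$, where $a$ is a bounded function of $\sigma$ with mean zero. The size is unchanged. To first order, the power changes by
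$$\varepsilon\,\mathbb E\{a\,k_t(\mu/\sigma)\},\qquad k_t(\xi)=e^{-\xi^2/2}\cosh(t\xi).\tag{2.1}$$
If $t<1$, then $k_t$ decreases on $(0,\infty)$, and moving level to the noisier units helps at every $\mu$. If $t>1$, then $k_t$ first rises and then falls. Small effects now favor the precise units and large effects favor the noisy ones. The issue is whether a more elaborate reallocation can serve both.

## 3 Admissibility of Standardization at One Cutoff

### 3.1 The $p$-value rule

Let $\gamma(t)$ be the smallest eigenvalue of
$$-h''+zh'=\gamma h\ \text{ on }(-t,t),\qquad h(\pm t)=0.\tag{3.1}$$
By Sturm–Liouville theory, $\gamma(t)$ is positive and strictly decreasing in $t$, and its eigenfunction is even and positive on $(-t,t)$. The function $1-z^2$ shows that $\gamma(1)=2$.

The number $\gamma(t)/2$ is the tail exponent of the exit time of Brownian motion from a square-root boundary (Breiman, 1967; Shepp, 1967). One can compute $\gamma(t)$ as the smallest positive root of ${}_1F_1(-\gamma/2;1/2;t^2/2)=0$. Approximate values are:

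| cutoff $2\Phi(-t)$ | 0.317 | 0.191 | 0.05 | 0.01 | 0.0006 |
|---|---|---|---|---|---|
| $\gamma(t)$ | 2 | 1 | 0.26 | 0.07 | 0.007 |

**Theorem 1.** *Let $t>0$, $\gamma=\gamma(t)$ and $\Psi(s)=\mathbb E\min\{1,(s/\sigma)^4\}$.*

*(a) If $t<1$ and $G$ is nondegenerate, then $\delta^t$ is uniformly improvable.*

*(b) If $t\ge1$ and*
$$\int_0^1\frac{s^{\gamma-1}}{\Psi(s)}\,ds=\infty,\tag{3.2}$$
*then $\delta^t$ is unimprovable. Condition (3.2) holds if $\mathbb E\sigma^{-\gamma}<\infty$.*

*(c) Suppose that $t\ge1$ and that, near zero, $G$ has a density $f$ that is regularly varying at zero. Then $\delta^t$ is unimprovable if*
$$\int_{0+}\frac{s^{\gamma-2}}{f(s)}\,ds=\infty,\tag{3.3}$$
*and it is uniformly improvable otherwise.*

Thus, for every nondegenerate $G$ satisfying (C2), the $p$-value rule is admissible exactly when its cutoff is at most
$$u^*=2\Phi(-1)\approx0.317.$$
If instead $\mathbb P(\sigma\le s)$ is proportional to $s^\rho$ near zero, it is admissible exactly when $\gamma(t)\le\min(\rho,2)$. For the law $U[0,\sigma_{\max}]$ in the simulations of Fu et al., the critical cutoff is about $0.191$. The ordinary 5% test becomes inadmissible when $\rho$ falls below about $0.26$.

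**Remark 1.** The mechanism behind (b) is that, for $t>1$,
$$\int_0^\infty\{k_t(\mu/\sigma)-1\}\,\mu^{-1-\gamma}\,d\mu=0\quad\text{for every }\sigma.\tag{3.4}$$
Under the moment condition in (b), every first-order change (2.1) therefore integrates to zero against $\mu^{-1-\gamma}d\mu$. A gain at one effect size must be paid for at another.

### 3.2 The $z$-value rule and pooling across units

**Proposition 2.** *Assume (C2). If $-\infty\le l\le-1$ and $1\le r\le\infty$, with at least one endpoint finite, then $\mathbb I\{Z\notin(l,r)\}$ is unimprovable.*

A rule whose marginal FDR, $\text{mFDR}=\text{EFP}/(\text{EFP}+\text{ETP})$, is at most $\alpha$ has size at most $\pi\alpha/\{(1-\pi)(1-\alpha)\}$. When this bound is at most $\Phi(-1)$, Proposition 2 covers every nontrivial $z$-value oracle. In the example of Fu et al. the bound is $1/81$.

The conclusion extends to procedures that learn $g$ from the data.

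**Corollary 1.** *Fix $m$, and let $\delta^\circ$ be an unimprovable nonrandomized test. Let $(\delta_1,\dots,\delta_m)$ be any procedure based on all $m$ pairs. Suppose that, for every $g$ and all sufficiently small $\pi>0$, it has no larger EFP and no smaller ETP than applying $\delta^\circ$ to each unit. Then $\delta_i=\delta^\circ(Z_i,\sigma_i)$ almost surely for every $i$.*

This is compatible with the asymptotic optimality of HART, in which $(\pi,g)$ is fixed and $m\to\infty$.

## 4 Inadmissibility of Standardization for the BH Procedure

### 4.1 A uniform improvement

The weight $\mu^{-1-\gamma(t)}$ that protects one cutoff does not protect another. This allows two cutoffs to be improved jointly.

**Proposition 3.** *Assume (C1), and let $0<u_1<u_2<1$ and $L\ge1$. There are bounded mean-zero functions $a_1,a_2$ of $\sigma$ with the following property. For all small $\varepsilon>0$, the power changes*
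$$D_j(\mu)=\mathbb P_\mu(P\le u_j+\varepsilon a_j)-\mathbb P_\mu(P\le u_j)$$
*satisfy $D_1(\mu)+\lambda D_2(\mu)>0$ for all $\mu\ne0$ and all $\lambda\in[1/L,L]$.*

Call $Q=Q(Z,\sigma)$ an *exact $p$-value* if it is uniform under $\mathbb P_0$. Let $u_r=\alpha r/m$. The procedure $\text{BH}(Q)$ rejects the $R$ smallest of $Q_1,\dots,Q_m$, where $R=\max\{r:Q_{(r)}\le u_r\}$ and $\max\emptyset=0$. It chooses among several cutoffs at random, so Proposition 3 applies to it.

**Theorem 2.** *Assume (C1). Let $m\ge2$, $\alpha\in(0,1)$ and $\bar\pi\in(0,1)$. There is an exact $p$-value $Q$, depending only on $(G,m,\alpha,\bar\pi)$, such that for every $\pi\in(0,\bar\pi]$ and every $g$,*
$$\mathrm{FDR}\{\mathrm{BH}(Q)\}=\mathrm{FDR}\{\mathrm{BH}(P)\}=(1-\pi)\alpha,\qquad \mathrm{ETP}\{\mathrm{BH}(Q)\}>\mathrm{ETP}\{\mathrm{BH}(P)\}.$$
*For each $\sigma$, $Q$ is a continuous increasing function of $P$.*

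**Remark 2.** No function of $Z$ alone has this property. For symmetric $g$, the Neyman–Pearson lemma makes $P$ stochastically smallest under the alternative among exact $p$-values based on $Z$. The number of true positives of BH is nonincreasing in each $p$-value. The gain therefore comes from the information that standardization discards.

### 4.2 Limits of the improvement

The dependence on $\bar\pi$ and on $m$ cannot be removed. Say that $Q$ *differs from $P$ at $u$* if the indicators of $\{Q\le u\}$ and $\{P\le u\}$ are not almost surely equal.

**Theorem 3.** *Assume (C2), let $0<\alpha\le u^*$, and let $Q$ be an exact $p$-value.*

*(a) Fix $m$. If $Q$ differs from $P$ at one of $u_1,\dots,u_m$, then $\mathrm{BH}(Q)$ has smaller ETP than $\mathrm{BH}(P)$ for some $\pi<1$ and some $g$.*

*(b) Fix $\pi\in(0,1)$ and let $K=(1-\alpha+\alpha\pi)/(\alpha\pi)$. If $Q$ differs from $P$ at some $u<1/K$, then for some $g$,*
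$$\liminf_{m\to\infty}m^{-1}\big[\mathrm{ETP}\{\mathrm{BH}(P)\}-\mathrm{ETP}\{\mathrm{BH}(Q)\}\big]>0.$$

*(c) Fix $\pi$ with $K=(1-\pi)(1-\alpha)/(\alpha\pi)\ge1/u^*$. If $Q$ differs from $P$ at some $u<1/K$, then for some $g$ the best threshold on $Q$ with $\mathrm{mFDR}\le\alpha$ has smaller ETP than the best such threshold on $P$.*

The restriction on $u$ is natural. BH asymptotically never uses a cutoff above the $1/K$ of (b), and cutoffs above the $1/K$ of (c) violate the mFDR constraint.

## 5 Discussion

### 5.1 Power-law priors and admissibility

Identity (3.4) makes a fixed significance level a generalized Bayes rule for all standard errors at once. Fowlie (2020) sought this kind of invariance in the Jeffreys–Lindley paradox and arrived at $d\mu/|\mu|$, whose Bayes factor diverges. Subtracting the null likelihood, and matching the exponent to the level, gives an exact solution.

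Several of our ingredients come from elsewhere. Priors with infinite mass near the null appear in the complete class theory of Brown and Marden (1989). McCullagh and Polson (2018) use inverse-power measures, and integrals like (3.4), to model sparsity. Power mixtures of likelihood ratios are classical tools for square-root boundaries (Shepp, 1967). The proof of Theorem 1(b) adapts Karlin's (1958) differential inequality, and (3.3) has the form of the recurrence criteria of Brown (1971).

### 5.2 Open issues and future directions

Theorem 2 is an existence result. We have not quantified its gain and expect our construction to give a very small one. By Theorem 3, it is no substitute for learning the alternative in large problems. The best uniform gain for given $m$ is unknown.

We proved necessity of the integral test only under regular variation, so a criterion for arbitrary $G$ remains open. Our improvements also use the knowledge of $G$, and we have not treated estimated standard errors.

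---

# Appendix

## A Formulas for the Change in Power

Put $\tau=1/\sigma$, and regard functions of $\sigma$ as functions of $\tau$. Let $\phi$ be the standard normal density. Positive constants $c,C$ may change between lines. They never depend on $\mu$, $\xi$, $s$ or $\varepsilon$.

Normalize the eigenfunction in (3.1) by $\int_{-t}^th\phi=1$, and define
$$k(z,\xi)=e^{-\xi^2/2}\cosh(z\xi),\qquad \tilde k_t(\xi)=\int_{-t}^tk(z,\xi)h(z)\phi(z)\,dz,$$
$$\kappa_t=k_t-\tilde k_t,\qquad\omega(\xi)=\xi^2e^{-\xi^2/4}.$$
The following lemmas are proved in Appendix D.

**Lemma 1.** *For $t>0$, $\gamma=\gamma(t)$ and $\xi>0$,*
$$\xi\tilde k_t'(\xi)=-\gamma\kappa_t(\xi),\qquad \xi^{-\gamma}\tilde k_t(\xi)=\gamma\int_\xi^\infty k_t(x)x^{-1-\gamma}dx,\tag{A.1}$$
$$c\,\xi^2e^{-\xi^2/2}\le\kappa_t(\xi)\le C\omega(\xi).\tag{A.2}$$
*If $t>1$, then (3.4) holds.*

**Lemma 2.** *For a test $\delta$, let $\Delta=\delta-\delta^t$, $a(\tau)=\int\Delta(z,\tau)\phi(z)\,dz$, and $D(\mu)=\{\beta_\delta(\mu)+\beta_\delta(-\mu)\}/2-\beta_t(\mu)$. For $\mu\ge0$,*
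$$D(\mu)=\mathbb E\{a\,k_t(\mu\tau)\}-\mathbb E\,n(\tau,\mu\tau),\tag{A.3}$$
*where $n(\tau,\xi)=\int|\Delta(z,\tau)|\,|k(z,\xi)-k_t(\xi)|\,\phi(z)\,dz$. Moreover, $n(\tau,\xi)\ge c\,a(\tau)^2\xi^2$ for $0\le\xi\le1$.*

**Lemma 3.** *Let $a$ be bounded with $\mathbb Ea=0$, and let $F(\mu)=\mathbb E\{a\,k_t(\mu\tau)\}$. For small $\varepsilon>0$, the test $\mathbb I\{P\le2\Phi(-t)+\varepsilon a\}$ has the same size as $\delta^t$. Its power gain $D$ is even, and for $\mu>0$,*
$$D(\mu)\ge\varepsilon F(\mu)-C\varepsilon^2\,\mathbb E\{a^2\omega(\mu\tau)\}.\tag{A.4}$$
*If $0<b_0<b<b_1$ and $a\ge0$ on $\{\tau<b_1\}$, then also*
$$D(\mu)\ge\varepsilon\big\{\mathbb E(a;\tau\le b_0)\,e^{-b_0^2\mu^2/2}-Ce^{-b^2\mu^2/2}\big\}.\tag{A.5}$$

When $\mathbb E(a;\tau\le b_0)>0$, (A.5) gives $D(\mu)>0$ for all $\mu$ beyond some $\mu_0$ that does not depend on $\varepsilon$.

## B Proofs of Theorems

### B.1 Proof of Theorem 1

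**Part (a).** Choose $0<b_0<b_1<b_2$ such that $A_0=\{\tau\le b_0\}$ and $A_1=\{b_1\le\tau\le b_2\}$ have positive probability. Apply Lemma 3 with
$$a=\mathbb I(A_0)/\mathbb P(A_0)-\mathbb I(A_1)/\mathbb P(A_1).$$
By (A.5), $D>0$ beyond some $\mu_0$.

We have $(\log k_t)'(\xi)=t\tanh(t\xi)-\xi\le-(1-t^2)\xi$. Hence, on $(0,\mu_0]$,
$$F(\mu)\ge k_t(b_0\mu)-k_t(b_1\mu)\ge c\mu^2.$$
By (A.4), $D(\mu)\ge(c\varepsilon-C\varepsilon^2)\mu^2>0$ on this interval for small $\varepsilon$.

**Part (b).** Here $0<\gamma\le2$. Suppose that $\delta$ weakly dominates $\delta^t$, and use the notation of Lemma 2. The function $D$ is continuous, nonnegative for $\mu>0$, and nonpositive at zero. So $\mathbb Ea=D(0)=0$, and (A.3) gives
$$\mathbb E\,n(\tau,\mu\tau)\le\mathbb E[a\{k_t(\mu\tau)-1\}],\qquad\mu>0.\tag{B.1}$$

For $s>0$, let $\Pi_s$ be the finite measure with an atom of mass $s^{-\gamma}$ at $s$ and density $(2-\gamma)\mu^{-1-\gamma}$ on $(s,\infty)$. By (A.1),
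$$\int\{k_t(\mu\tau)-1\}\,\Pi_s(d\mu)=s^{-\gamma}A(s\tau),$$
where
$$A(x)=k_t(x)-1+\frac{2-\gamma}{\gamma}\{\tilde k_t(x)-1\}=\frac{2\{\tilde k_t(x)-1\}-x\tilde k_t'(x)}{\gamma}.$$
The first expression is bounded. The second is $O(x^4)$ at zero, because $\tilde k_t$ is even and analytic with $\tilde k_t(0)=1$. Thus $|A|\le C\psi$, where $\psi(x)=\min(1,x^4)$.

If $s\tau\le1$, then $\int_{[s,1/\tau]}\mu^2\,\Pi_s(d\mu)=\tau^{\gamma-2}$. Let $V(s)=\mathbb E\{a^2\psi(s\tau)\}$, and note that $V\le\Psi$ since $|a|\le1$. Integrate (B.1) against $\Pi_s$. Using Lemma 2 on the left and Cauchy–Schwarz on the right, we obtain
$$\mathbb E(a^2\tau^\gamma;\,s\tau\le1)\le Cs^{-\gamma}\{V(s)\Psi(s)\}^{1/2}.$$

Set $W(s)=\int_s^\infty V(x)x^{-1-\gamma}dx$. The integral $\int_s^\infty\psi(x\tau)x^{-1-\gamma}dx$ is always at most $C\tau^\gamma$, and it equals $s^{-\gamma}/\gamma$ when $s\tau>1$. Hence
$$W(s)\le C\,\mathbb E(a^2\tau^\gamma;\,s\tau\le1)+\gamma^{-1}s^{-\gamma}V(s)\le Cs^{-\gamma}\{V(s)\Psi(s)\}^{1/2}.$$
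If $a$ is not almost surely zero, then $W>0$ and
$$\Big(\frac1W\Big)'(s)=\frac{s^{-1-\gamma}V(s)}{W(s)^2}\ge\frac{c\,s^{\gamma-1}}{\Psi(s)}.$$
The left side has integral at most $1/W(1)$ over $(0,1)$, which contradicts (3.2).

So $a=0$ almost surely. Then (B.1) gives $\mathbb E\,n(\tau,\mu\tau)=0$, and hence $\Delta=0$ almost surely.

Finally, $\Psi(s)\le s^\gamma\,\mathbb E\sigma^{-\gamma}$, so the moment condition implies (3.2).

**Part (c).** Let $f$ have index $\rho-1$. We use three facts about regular variation at zero (Bingham et al., 1987, Chapter 1):

- $f(s)=s^{\rho-1+o(1)}$.
- $f(xs)/f(s)\to x^{\rho-1}$ uniformly for $x$ in compact subsets of $(0,\infty)$.
- If $0<\rho<4$ and $s_0$ is small, then $\int_0^sf\sim sf(s)/\rho$ and $s^4\int_s^{s_0}x^{-4}f(x)\,dx\sim sf(s)/(4-\rho)$.

Suppose that (3.3) holds. Then $\rho\ge\gamma$. If $\rho>\gamma$, then $\mathbb E\sigma^{-\gamma}<\infty$. If $\rho=\gamma$, then $\Psi(s)\le Csf(s)$ near zero, so (3.2) holds. In both cases part (b) applies.

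Now suppose that the integral in (3.3) converges. For large $y$, the variable $\log\tau$ has density $p(y)=e^{-y}f(e^{-y})$. Put $w(y)=e^{\gamma y}p(y)$. For $y_0$ large enough,
$$\int_{y_0}^\infty\frac{dy}{w(y)}<\infty,\qquad C^{-1}\le\frac{w(y+x)}{w(y)}\le C\quad(y\ge y_0,\ 0\le x\le1).\tag{B.2}$$
Together these imply that $1/w$ is bounded on $[y_0,\infty)$. For $y\ge y_0$, define
$$I(y)=\int_{y_0}^y\frac{dx}{w(x)},\qquad\Lambda(y)=e^{-\gamma y}I(y),\qquad a(e^y)=\frac{\Lambda'(y)}{p(y)}=\frac{1/w(y)-\gamma I(y)}{w(y)}.$$
Set $a(e^y)=0$ for $y<y_0$. Then $|a(e^y)|\le C/w(y)$ for $y\ge y_0$, so $a$ is bounded. Also $\mathbb Ea=\Lambda(\infty)-\Lambda(y_0)=0$.

Since $I(y_0)=0$ and $w$ is locally bounded, $a$ is positive on an interval starting at $e^{y_0}$. Hence (A.5) gives $D>0$ beyond some $\mu_0$.

Let $\nu=\Lambda'+\gamma\Lambda=e^{-\gamma y}/w$. Write $k_t=\kappa_t+\tilde k_t$, integrate the $\tilde k_t$ term by parts, and use (A.1). This gives
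$$F(\mu)=\int_{y_0}^\infty\Lambda'(y)k_t(\mu e^y)\,dy=\int_{y_0}^\infty\nu(y)\kappa_t(\mu e^y)\,dy>0.$$
Since $a^2p\le C\nu$,
$$\mathbb E\{a^2\omega(\mu\tau)\}\le C\int_{y_0}^\infty\nu(y)\,\omega(\mu e^y)\,dy.$$
For $y\ge y_0+1$, (A.2) and (B.2) bound the integrand by $C\nu(y-1)\kappa_t(\mu e^{y-1})$. For $y\le y_0+1$ and $\mu\le\mu_0$, (A.2) bounds it by $C\nu(y)\kappa_t(\mu e^y)$. The integral is therefore at most $CF(\mu)$ on $(0,\mu_0]$. By (A.4), $D\ge(\varepsilon-C\varepsilon^2)F>0$ there for small $\varepsilon$. ∎

### B.2 Proof of Theorem 2

Set $u_0=0$ and $u_{m+1}=1$, and call $(u_{r-1},u_r]$ bin $r$. Let
$$c_0=\{(1-\bar\pi)(1-\alpha)\}^{m-1}\alpha/m.$$
Take $a_1,a_2$ from Proposition 3, applied to the first two BH cutoffs $u_1,u_2$ with $L=m/c_0$.

*Construction.* Define $U(v,\tau)$ at the knots by $U(u_j,\tau)=u_j+\varepsilon a_j(\tau)$ for $j=1,2$, and by $U(u_j,\tau)=u_j$ otherwise. Interpolate linearly in $v$. For small $\varepsilon$, $U(\cdot,\tau)$ is an increasing bijection of $[0,1]$. Define $Q$ by $U(Q,\tau)=P$. Then $\mathbb P_0(Q\le v)=\mathbb EU(v,\tau)=v$, so $Q$ is exact.

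*False discovery rate.* For independent $p$-values, of which the $m_0$ null ones are uniform, BH has FDR exactly $\alpha m_0/m$ (Benjamini and Yekutieli, 2001). Averaging over the $\theta_i$ gives $(1-\pi)\alpha$ for both procedures.

*Power.* Replace $P_i$ by $Q_i$ one unit at a time, and consider the step for unit $i$. Given $\theta_i=0$, nothing changes in law. Given $\theta_i=1$, let $N_r$ be the number of true positives when the $i$th $p$-value lies in bin $r$. This is a function of the other units.

Lowering a $p$-value can only enlarge the BH rejection set, so $N_r\ge N_{r+1}$. If $J$ is the bin of unit $i$, then
$$N_J=N_{m+1}+\sum_{r=1}^m\mathbb I(J\le r)(N_r-N_{r+1}).$$
Put $c_r=\mathbb E(N_r-N_{r+1})\le m$. By independence, this step changes the ETP by
$$\pi\int\{c_1D_1(\mu)+c_2D_2(\mu)\}\,g(d\mu).\tag{B.3}$$

If all other units are null with $p$-values above $\alpha$, then $N_1-N_2=1$. If all other units are null, one has a $p$-value at most $u_2$, and the rest have $p$-values above $\alpha$, then $N_2-N_3=1$. Both events have probability at least $c_0$.

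Hence $c_1,c_2\in[c_0,m]$ and $c_2/c_1\in[1/L,L]$. By Proposition 3, (B.3) is strictly positive at every step. ∎

### B.3 Proof of Theorem 3

Suppose that $Q$ differs from $P$ at some $u\le u^*$. The two tests with cutoff $u$ have equal size, so Theorem 1(b) gives $\mu\ne0$ with
$$\mathbb P_\mu(Q\le u)<\mathbb P_\mu(P\le u).\tag{B.4}$$
Write $\langle x\rangle$ for a point mass at $x$.

**Part (a).** Let $r$ be the largest index such that $Q$ differs from $P$ at $u_r$. Take $\mu$ from (B.4) with $u=u_r$.

First consider an auxiliary model in which every unit is non-null. Independently, each $p$-value is zero with probability $1-\eta$ and is otherwise drawn under $\mathbb P_\mu$. Here
$$\text{ETP}=m-\sum_{j=1}^m\mathbb P(R<j).$$
The event $R<j$ says that, for every $l\ge j$, at least $m-l+1$ of the $p$-values exceed $u_l$.

Put $n=m-r+1$. The terms with $j>r$ agree for $P$ and $Q$. The terms with $j<r$ are $O(\eta^{n+1})$. The term $j=r$ equals $\binom mn q\,\eta^n+O(\eta^{n+1})$, where $q$ is the probability of $R<r$ given exactly $n$ nonzero $p$-values.

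The number $q$ is a polynomial, with nonnegative coefficients, in the probabilities of bins $r+1,\dots,m+1$. Bins above $r+1$ have the same positive probabilities for $P$ and $Q$. Bin $r+1$ is more likely for $Q$, by (B.4). The configuration with one value in bin $r+1$ and the other $n-1$ in bin $m+1$ contributes to $q$. So $q$ is strictly larger for $Q$, and $\text{BH}(Q)$ has smaller ETP when $\eta$ is small.

Fix such an $\eta$, and take $\pi=1$ and $g=(1-\eta)\langle M\rangle+\eta\langle\mu\rangle$. By monotonicity, the ETP of $\text{BH}(Q)$ is at most its auxiliary value. The ETP of $\text{BH}(P)$ tends to its auxiliary value as $M\to\infty$. The strict inequality thus holds for large $M$, and by continuity it holds for some $\pi<1$.

**Parts (b) and (c).** In both cases $K>1$ and $u<1/K\le u^*$. Let $B_Q(v)=\int\mathbb P_x(Q\le v)\,g(dx)$, and define $B_P$ in the same way. We construct $g$ with
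$$B_P(u)>Ku,\qquad\sup_{u\le v\le1}\{B_Q(v)-Kv\}<0.\tag{B.5}$$

By (B.4), there are $u'>u$ and $q$ with $\mathbb P_\mu(Q\le u')<q<\mathbb P_\mu(P\le u)$. For $\eta>0$, define $w$ by
$$w+\eta q+(1-w-\eta)u=Ku.$$
As $\eta\to0$, $w\to(K-1)u/(1-u)\in(0,1)$. Fix $\eta<(K-1)(u'-u)$ small enough that $w$ and $1-w-\eta$ are positive. Take
$$g=w\langle M\rangle+\eta\langle\mu\rangle+(1-w-\eta)\langle1/M\rangle.$$
As $M\to\infty$, $B_P(u)\to Ku+\eta\{\mathbb P_\mu(P\le u)-q\}>Ku$. Also $\mathbb P_{1/M}\to\mathbb P_0$ in total variation. So, uniformly in $v\ge u$,
$$B_Q(v)-Kv\le\eta\{\mathbb P_\mu(Q\le v)-q\}-(K-1)(v-u)+o(1).$$
For large $M$, the right side is negative and bounded away from zero. On $[u,u']$ this follows from the choice of $q$, and on $[u',1]$ from the choice of $\eta$. This proves (B.5).

In (c), a cutoff $v$ has $\text{mFDR}\le\alpha$ exactly when $B(v)\ge Kv$. Thus $u$ is feasible for $P$, while every feasible cutoff for $Q$ is below $u$. The claim follows from $B_Q(u)<Ku<B_P(u)$.

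In (b), BH rejects the $p$-values at or below $\max\{v:\hat F(v)\ge v/\alpha\}$, where $\hat F$ is their empirical distribution function. By the Glivenko–Cantelli theorem, $\hat F(v)-v/\alpha\to\pi\{B(v)-Kv\}$ uniformly. With probability tending to one, the cutoff is therefore at least $u$ for $P$ and below $u$ for $Q$. The lower limit in (b) is thus at least $\pi\{B_P(u)-B_Q(u)\}>0$. ∎

## C Proofs of Propositions and Corollary 1

### C.1 Proof of Proposition 1

By symmetry, assume that $r$ is finite. The likelihood ratio is
$$\mathrm{LR}(z,\tau)=\int e^{z\mu\tau-\mu^2\tau^2/2}g(d\mu).$$
Suppose that the test is most powerful. The Neyman–Pearson lemma and continuity in $z$ make $\mathrm{LR}(r,\tau)$ almost surely constant in $\tau$.

The integrand is bounded uniformly in $\mu$ for $\tau$ in compact subsets of the sector $|\arg\tau|<\pi/4$. So $\mathrm{LR}(r,\cdot)$ is analytic there, and by (C1) it is constant on $(0,\infty)$. But dominated convergence gives the limit $1$ as $\tau\to0$ and the limit $0$ as $\tau\to\infty$, a contradiction. ∎

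### C.2 Proof of Proposition 2

The case $(l,r)=(-1,1)$ is Theorem 1(b). Otherwise we find $\gamma\in(0,2)$, a measure $\Pi$ with density $c_\pm|\mu|^{-1-\gamma}$ on $\{\pm\mu>0\}$, where $c_\pm\ge0$, and a function $H$ such that
$$V(x,v):=\int\{e^{\mu x-\mu^2v/2}-1-\mu x\,\mathbb I(|\mu|\le1)\}\,\Pi(d\mu)=v^{\gamma/2}H(x/\sqrt v)+d_0+d_1x.\tag{C.1}$$
Here $d_0,d_1$ are constants, and $H$ is negative on $(l,r)$ and positive outside its closure.

*Step 1: half-lines.* By symmetry, take $l=-\infty$. For $\gamma\in(0,1)$, let
$$H(z)=\int_0^\infty(e^{\xi z-\xi^2/2}-1)\xi^{-1-\gamma}d\xi.$$
This is strictly increasing in $z$. The value $H(r)$ is continuous in $\gamma$, tends to $-\infty$ as $\gamma\to0$, and tends to $+\infty$ as $\gamma\to1$. Choose $\gamma$ with $H(r)=0$, and take $c_+=1$ and $c_-=0$.

*Step 2: finite intervals.* Let $\gamma$ be the smallest Dirichlet eigenvalue of the operator in (3.1) on $(l,r)$. By strict domain monotonicity, $0<\gamma<2$. Let $H$ be the negative of a positive eigenfunction, extended to $\mathbb R$ as a solution of $H''=zH'-\gamma H$. Then $H'(l)<0<H'(r)$.

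The function $Y=H''$ solves
$$(\phi Y')'=(2-\gamma)\phi Y.\tag{C.2}$$
At $z\in\{l,r\}$ we have $Y=zH'>0$, and $Y'=(z^2+1-\gamma)H'$ has the sign of $z$. By (C.2), $Y$ stays positive outside $(l,r)$ and cannot have a negative minimum inside. Hence $Y\ge0$ on $\mathbb R$.

Integration by parts shows that $Y_\pm(z)=\int_0^\infty e^{\pm\xi z-\xi^2/2}\xi^{1-\gamma}d\xi$ also solve (C.2). The function $Y_\pm$ tends to $\infty$ at $\pm\infty$ and to $0$ at $\mp\infty$. So $Y=c_+Y_++c_-Y_-$ with $c_\pm\ge0$, not both zero. Thus $H$ is strictly convex and has the required signs.

The functions $V(x,v)$ and $v^{\gamma/2}H(x/\sqrt v)$ have the same second derivative in $x$. Both are annihilated by $\partial_v+\frac12\partial_x^2$. Their difference is therefore $d_0+d_1x$, which proves (C.1).

*Step 3.* Let $\delta$ weakly dominate $\delta^\circ=\mathbb I\{Z\notin(l,r)\}$, and put $\Delta=\delta-\delta^\circ$. We have
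$$\mathbb E_0|e^{\xi Z-\xi^2/2}-1-\xi Z|\le\min\{(e^{\xi^2}-1-\xi^2)^{1/2},\ 2+|\xi|\}\le3\xi^2.$$
By (C2), the power gain is $\mathbb E_0\Delta+\mu\,\mathbb E_0(\Delta\tau Z)+O(\mu^2)$. Weak domination forces both expectations to vanish. The same bound justifies Fubini's theorem in
$$0\le\int(\beta_\delta-\beta_{\delta^\circ})\,d\Pi=\mathbb E_0\{\Delta\,V(\tau Z,\tau^2)\}=-\mathbb E_0\{|\Delta|\,\tau^\gamma|H(Z)|\}.$$
Hence $\Delta=0$ almost surely. ∎

### C.3 Proof of Proposition 3

Let $\tau_*=1/\sigma_*$. Choose $0<b_0<b<b_1<\tau_*$ with $\mathbb P(\tau\le b_0)>0$, and let $S=(b_1,2\tau_*)$.

Put $v(\mu)=\mu^2e^{-b^2\mu^2/2}$. Let $\mathcal B$ be the Banach space of continuous functions on $(0,\infty)$ with finite norm $\|F\|=\sup|F|/v$. Let $\mathcal F_t$ be the closure in $\mathcal B$ of the linear space
$$\{\mu\mapsto\mathbb E[a\,k_t(\mu\tau)]:\ a\text{ bounded},\ a=0\text{ off }S,\ \mathbb Ea=0\}.$$

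*Step 1: approximable power changes.* We claim that, for all $x,x'>b$, $\mathcal F_t$ contains
$$\mu\mapsto x^{-\gamma(t)}\kappa_t(x\mu)-x'^{-\gamma(t)}\kappa_t(x'\mu).\tag{C.3}$$

Define $\Gamma(x)=k_t(x\,\cdot)-k_t(\tau_*\,\cdot)$ on the connected open set $\Omega=\{x\in\mathbb C:\operatorname{Re}x>0,\ \operatorname{Re}x^2>b^2\}$. Locally uniformly in $x$, we have $\Gamma(x)(\mu)=O(\mu^2)$ near zero. We also have
$$|k_t(x\mu)|\le\exp\{-\mu^2\operatorname{Re}(x^2)/2+t|x|\mu\}.$$
So $\Gamma$ is locally bounded in the complexification of $\mathcal B$. It is holomorphic in $x$ for each $\mu$, and Cauchy's estimates then make it holomorphic in norm.

Let $\ell$ be a continuous linear functional that vanishes on $\mathcal F_t$. Then $\mathbb E[a\,\ell\{\Gamma(\tau)\}]=0$ for every $a$ as above. Hence $\ell\circ\Gamma$ is constant on the part of the support of $\tau$ that lies in $S$. This set accumulates at $\tau_*$, and $\Gamma(\tau_*)=0$. So $\ell\circ\Gamma=0$ on $\Omega$. By the Hahn–Banach theorem, $\Gamma(x)\in\mathcal F_t$ for all real $x>b$.

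By (A.1), the function in (C.3) equals
$$x^{-\gamma}k_t(x\mu)-x'^{-\gamma}k_t(x'\mu)-\gamma\int_x^{x'}k_t(y\mu)y^{-1-\gamma}dy.$$
The coefficients have total mass zero, so each $k_t(y\,\cdot)$ may be replaced by $\Gamma(y)$. The claim follows.

*Step 2: trading between the cutoffs.* Write $u_j=2\Phi(-t_j)$, $\gamma_j=\gamma(t_j)$ and $\kappa_j=\kappa_{t_j}$. Since $t_1>t_2$, we have $\gamma_1<\gamma_2$. By (A.2), there is $C_0$ with
$$\kappa_1(2\xi)\le C_0\kappa_2(\xi),\qquad\kappa_2(2\xi)\le C_0\kappa_1(\xi).$$
Put $\xi=\tau_*\mu$ and $M=L(C_0+1)$. For $T\ge1$, define
$$f_1(\mu)=T^{-\gamma_1}\kappa_1(2T\xi)-\kappa_1(2\xi),\qquad f_2(\mu)=M\{\kappa_2(\xi)-(4T)^{-\gamma_2}\kappa_2(4T\xi)\}.$$
Step 1 gives $f_j\in\mathcal F_{t_j}$. For $\lambda\in[1/L,L]$,
$$f_1+\lambda f_2\ge(M/L-C_0)\kappa_2(\xi)+\{T^{-\gamma_1}-C_0LM(4T)^{-\gamma_2}\}\kappa_1(2T\xi).$$
Because $\gamma_1<\gamma_2$, we can fix $T$ so that the expression in braces is positive. Then $f_1+\lambda f_2\ge\kappa_2(\tau_*\mu)$.

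*Step 3: passing to actual tests.* Let
$$a_0=\frac{\mathbb I(\tau\le b_0)}{\mathbb P(\tau\le b_0)}-\frac{\mathbb I(\tau\in S)}{\mathbb P(\tau\in S)},\qquad F_0(\mu)=\mathbb E\{a_0k_{t_2}(\mu\tau)\}.$$
Then $|F_0|\le C\mu^2$. Beyond some $\mu_1$,
$$F_0(\mu)\ge e^{-b_0^2\mu^2/2}-Ce^{-b^2\mu^2/2}\ge v(\mu).$$
On $(0,\mu_1]$ we have $\kappa_2(\tau_*\mu)\ge c\mu^2$. So, for a small fixed $\eta>0$, there is $c'>0$ such that
$$f_1+\lambda(f_2+\eta F_0)\ge2c'v\qquad\text{for all }\lambda\in[1/L,L].$$

Choose bounded mean-zero functions $a_j^*$, vanishing off $S$, whose transforms $\mathbb E\{a_j^*k_{t_j}(\mu\tau)\}$ are within $c'/(1+L)$ of $f_j$ in norm. Put $a_1=a_1^*$ and $a_2=a_2^*+\eta a_0$. Their transforms satisfy $F_1+\lambda F_2\ge c'v$.

Both $a_j$ are nonnegative on $\{\tau<b_1\}$, so (A.5) gives
$$D_1+\lambda D_2\ge\varepsilon\{\eta L^{-1}e^{-b_0^2\mu^2/2}-Ce^{-b^2\mu^2/2}\}.$$
This is positive beyond some $\mu_0$ that does not depend on $\varepsilon$ or $\lambda$.

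Both $a_j$ vanish for $\tau\ge2\tau_*$, so (A.4) gives
$$D_1+\lambda D_2\ge\varepsilon c'v(\mu)-C\varepsilon^2\mu^2.$$
This is positive on $(0,\mu_0]$ for all small $\varepsilon$. Evenness covers $\mu<0$. ∎

### C.4 Proof of Corollary 1

Let $\bar\delta_i(z,\sigma)$ be the expectation of $\delta_i$ when unit $i$ is fixed at $(z,\sigma)$ and all other units are null. Put $\bar\delta=m^{-1}\sum_i\bar\delta_i$.

Take $g$ to be a point mass at $\mu$ and let $\pi\to0$. Then $\text{EFP}\to m\beta_{\bar\delta}(0)$ and $\text{ETP}/\pi\to m\beta_{\bar\delta}(\mu)$. So $\bar\delta$ weakly dominates $\delta^\circ$, and the two are equal almost surely.

Since $\delta^\circ$ takes only the values 0 and 1, each $\delta_i$ equals $\delta^\circ(Z_i,\sigma_i)$ almost surely under the global null. Every law in the model is absolutely continuous with respect to that one. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

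Let $\mathcal L=\partial_z^2-z\partial_z$. Direct differentiation gives $\xi\,\partial_\xi k=-\mathcal Lk$. Integrating by parts twice, and using $\mathcal Lh=-\gamma h$ and $h(\pm t)=0$, we obtain
$$-\xi\tilde k_t'(\xi)=\int_{-t}^t(\mathcal Lk)h\phi=-2\phi(t)h'(t)\,k_t(\xi)-\gamma\tilde k_t(\xi).$$
Setting $\xi=0$ shows that $-2\phi(t)h'(t)=\gamma$. This gives the first identity in (A.1). It can be rewritten as $(\xi^{-\gamma}\tilde k_t)'=-\gamma\xi^{-1-\gamma}k_t$, and integration gives the second.

Consequently,
$$\gamma\int_\xi^\infty\{k_t(x)-1\}x^{-1-\gamma}dx=\xi^{-\gamma}\{\tilde k_t(\xi)-1\}=O(\xi^{2-\gamma}).$$
If $t>1$, then $\gamma<2$. Letting $\xi\to0$ and rescaling gives (3.4).

For $|z|\le t$, the power series of $\cosh$ gives
$$\tfrac12(t^2-z^2)\xi^2\le\cosh(t\xi)-\cosh(z\xi)\le\tfrac12t^2\xi^2e^{t\xi}.$$
Multiplying by $e^{-\xi^2/2}h(z)\phi(z)$ and integrating proves (A.2). ∎

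### D.2 Proof of Lemma 2

We have $D(\mu)=\mathbb E_0\{\Delta\,k(Z,\mu\tau)\}$. The quantities $\Delta$ and $k(z,\xi)-k_t(\xi)$ have opposite signs, both for $|z|>t$ and for $|z|\le t$. Adding and subtracting $k_t$ gives (A.3).

For $\xi\le1$, the power series of $\cosh$ gives $|k(z,\xi)-k_t(\xi)|\ge\frac12e^{-1/2}\xi^2|z^2-t^2|$. The density of $|Z|$ is at most one, so $\mathbb P_0(|Z^2-t^2|\le x)\le2x/t$. Since $\int|\Delta|\phi\ge|a|$, taking $x=t|a|/4$ yields
$$\int|\Delta|\,|z^2-t^2|\,\phi\ge x(|a|-2x/t)=ta^2/8.$$
This gives the lower bound on $n$. ∎

### D.3 Proof of Lemma 3

The test is $\mathbb I(|Z|\ge t')$, where $2\Phi(-t')=2\Phi(-t)+\varepsilon a$. The statements about size and evenness follow.

For small $\varepsilon$, $|t'-t|\le C\varepsilon|a|\le1$. Given $\tau$, the difference $\Delta$ has the sign of $a$ and satisfies $\int\Delta\phi=\varepsilon a$. It vanishes unless $|z|$ lies between $t$ and $t'$. On $|z|\le t+1$ we have $|\partial_zk(z,\xi)|\le C\omega(\xi)$. Hence $n(\tau,\xi)\le C\varepsilon^2a^2\omega(\xi)$, and (A.3) gives (A.4).

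For (A.5), consider the conditional gain $\int\Delta(z,\tau)\,k(z,\mu\tau)\,\phi(z)\,dz$. Where $a\ge0$, it is at least $\varepsilon a\,e^{-\mu^2\tau^2/2}$. Where $a<0$, we have $\tau\ge b_1$, and it is at least $-\varepsilon|a|\,k(t+1,\mu\tau)$. For such $\tau$,
$$k(t+1,\mu\tau)\le C\exp\{-(b/b_1)^2\mu^2\tau^2/2\}\le Ce^{-b^2\mu^2/2}.$$
Averaging over $\tau$ proves (A.5). ∎
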